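# A truncation argument for weighted means with entropy balancing weights

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Consistency
3. Asymptotic Normality
4. A Kernel Counterexample

## 1 Introduction

Each unit of a population has **covariates** $X\in\mathbb R^d$, a **treatment** $T\in\{0,1\}$ and two **potential outcomes**, of which only $Y=Y(T)$ is seen. We observe $N$ independent copies of $(T,X,Y)$, and we suppose that the potential outcomes are independent of $T$ given $X$. The target, the **regression function** and the **propensity score** are

$$\theta:=\mathbf E[Y(1)],\qquad m(x):=\mathbf E[Y(1)\mid X=x],\qquad \pi(x):=\mathbf P[T=1\mid X=x].$$

Building on [WZ19], Scheffel [Sch23, Theorem 2.3] states that a **weighted mean** with balancing weights converges to $\theta$ in probability and in every $L_p$, $p<\infty$. His argument shows first that an $N$-dimensional dual vector approaches an oracle parameter, and then that the weights approach $1/\pi$. We prove the theorem, under the hypotheses his proof uses, without either step. It is enough that very large weights carry little mass.

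We write $\mathbf P_N[a]:=N^{-1}\sum_{i=1}^N a_i$ for $a\in\mathbb R^N$. Products of vectors are coordinatewise, and a function of $x$ is identified with the vector of its values at $X_1,\dots,X_N$. The usual vector norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

### The Algorithm

**Problem 1.1.** Among all $w\in[0,\infty)^N$ that vanish on the untreated units,

$$
\begin{aligned}
&\text{minimize} && \sum_{i:\,T_i=1} f(w_i)\\
&\text{subject to} && \mathbf P_N[w]=1,\qquad |I_k(w)|\le\delta_k\quad\text{for } k=1,\dots,N .
\end{aligned}
$$

Here $I_k(w):=\mathbf P_N[(w-1)B_k]$ is the **imbalance** of the basis function $B_k$. From now on $w$ denotes the solution, and we set $w=0$ if there is no solution with finite value. The weighted mean is

$$\hat\theta:=\mathbf P_N[wY].$$

### Regression Basis

We treat both bases of [Sch23].

A **partitioning basis** comes from deterministic measurable partitions of $\mathbb R^d$. For every ball, the largest diameter of a cell meeting that ball must tend to $0$. With $A_N(x)$ the cell of $x$,

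$$B_k(x):=\frac{\mathbf 1\{X_k\in A_N(x)\}}{\sum_j\mathbf 1\{X_j\in A_N(x)\}} .$$

A **kernel basis** comes from bandwidths $h_N\to0$ and a kernel with $b\,\mathbf 1\{\|x\|_2\le\rho\}\le K(x)\le\mathbf 1\{\|x\|_2\le R\}$ for some $b,\rho,R>0$. Then

$$B_k(x):=\frac{K((x-X_k)/h_N)}{\sum_jK((x-X_j)/h_N)} .$$

In both cases the matrix $S_{ik}:=B_k(X_i)$ has non-negative entries and row sums $1$.

### Main Result

**Assumptions.** The basis is one of the two above, and the following hold.

1. $|Y(1)|\le M$ and $\pi\ge c$ for constants $M,c>0$.
2. The function $f$ is lower semicontinuous and strictly convex, with domain in $[0,\infty)$. Its conjugate $f^*(s):=\sup_x\,(sx-f(x))$ is finite and continuously differentiable on $\mathbb R$.
3. The vector $\delta\ge0$ depends only on $\mathcal D:=(X_i,T_i)_{i\le N}$, and $\|\delta\|_1\to0$ in probability.
4. Problem 1.1 has a solution with probability tending to $1$.

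The solution is unique by strict convexity, so $w$ is a function of $\mathcal D$. We put $\varphi:=(f^*)'$. For the **negative entropy** $f(x)=x\log x$ this is $\varphi(s)=e^{s-1}$. The **dual problem** is to minimize

$$G(\lambda_0,\lambda):=\mathbf P_N[Tf^*(s)-s]+\sum_{k=1}^N\delta_k|\lambda_k|,\qquad s:=\lambda_0+S\lambda,$$

over $\mathbb R\times\mathbb R^N$.

**Theorem 1.1.** *Suppose the Assumptions hold together with at least one of the following conditions.*

*(a) With probability tending to $1$ the dual problem has a solution $(\lambda_0,\lambda)$, and $|\lambda_0|+\|\lambda\|_\infty=O_{\mathbf P}(1)$.*

*(b) The basis is a partitioning basis.*

*(c) The optimal value of Problem 1.1 is $O_{\mathbf P}(N)$.*

*Then $\hat\theta\to\theta$ in probability, and $\mathbf E|\hat\theta-\theta|^p\to0$ for all $p\in[1,\infty)$.*

**Case (a) contains Scheffel's theorem.** His statement lists no hypotheses, so we take them from its setting and proof. Besides Assumptions 1 and 2 he uses three things:

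- the existence of a dual solution, assumed at the start of his Chapter 2;
- the condition $N\|\delta\|_2\to0$, in the analysis of his term $R_1$;
- a bounded parameter space $\Theta$ for the dual solution, in the $L_2$ part of his Theorem 2.2, on which the analysis of $R_2$ and $R_3$ rests.

The second gives $\|\delta\|_1\le\sqrt N\|\delta\|_2\to0$. The other two give (a) and, by Lemma 2.2 below, Assumption 4.

Case (b) shows that $\Theta$ is superfluous for partitions. Case (c) applies, for example, to the entropy whenever the normalized inverse propensity weights are feasible. Chapter 4 shows that for kernels the Assumptions alone do not suffice. In Chapter 3 we obtain asymptotic normality from the same identity, under additional rate conditions. The proof of Theorem 1.1 uses neither chapter.

### Earlier Work

Entropy balancing is due to [Hai12], and the dual form of approximate balancing is taken from [WZ19]. Splitting the error into conditional bias and noise is standard; see [Kal16, Theorem 1] and [HMZ19, §1.1]. Balancing a smoothed regression function and bounding the remainder is already part of [WZ19] and [Sch23].

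The closest consistency proofs we know that avoid the dual concern other optimization problems. The result [Kal16, Theorem 9] assumes that the regression function has finite norm in a $B$-convex space. Kallus also uses the comparison with inverse propensity weights that motivates (c). In [KPJLK23, §4.2] the weights are capped and a bracketing condition is imposed on a function class.

We need no function class and no uniform law of large numbers. The only probabilistic inequalities in Chapter 2 are those of Markov and Chebyshev. Lemma 2.1 is an in-sample form of Stone's argument [Sto77], with the covering idea familiar from [GKKW02, §5]. Case (c) is de la Vallée Poussin's criterion for uniform integrability. Both are proved below.

## 2 Consistency

### Plan of Proof

The constraints balance the smoothed vector $Sm$. We check that the **residual** $r:=m-Sm$ is small on average, and then cut the weights at a level $L$. What is left is the **excess mass**

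$$\tau_L:=\mathbf P_N[(w-L)_+]\in[0,1],$$

which each of (a), (b) and (c) makes small.

### The Residual

**Lemma 2.1.** *For both bases, $\mathbf E\,\mathbf P_N|r|\to0$.*

**Proof.** The column sums of $S$ are bounded by a constant $\kappa$. For a partition $S$ is symmetric, so $\kappa=1$. For a kernel, split the ball of radius $R$ into $q$ sets of diameter at most $\rho$. Fix $k$, and group the indices $i$ with $S_{ik}>0$ by the set containing $(X_i-X_k)/h_N$. In a group of size $\ell$ each denominator is at least $b\ell$, so the group contributes at most $1/b$. Thus $\kappa=q/b$ works.

Given $\eta>0$, choose a continuous, compactly supported $z$ with $\mathbf E|m(X)-z(X)|\le\eta$. Then

$$\mathbf P_N|r|\le(1+\kappa)\,\mathbf P_N|m-z|+\max_{S_{ik}>0}|z(X_i)-z(X_k)| .$$

In the maximum only pairs with a point in the support of $z$ matter. Their distance tends to $0$ uniformly over all samples, and $z$ is uniformly continuous. Hence $\limsup_N\mathbf E\,\mathbf P_N|r|\le(1+\kappa)\eta$. □

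### Truncation

**Proposition 2.1.** *Under the Assumptions, the conclusions of Theorem 1.1 hold if*

$$\lim_{L\to\infty}\limsup_{N\to\infty}\mathbf E[\tau_L]=0. \tag{2.1}$$

**Proof.** Put $\varepsilon_i:=Y_i(1)-m(X_i)$. Since $w$ vanishes on the untreated units,

$$\hat\theta-\theta=\mathbf P_N[w\varepsilon]+\mathbf P_N[m-\theta]+\mathbf P_N[(w-1)r]+\sum_k m(X_k)I_k(w). \tag{2.2}$$

Fix $L\ge1$ and write $w=(w\wedge L)+(w-L)_+$. We have $|\varepsilon_i|,|r_i|\le2M$. So whenever Problem 1.1 has a solution,

$$|\hat\theta-\theta|\le\big|\mathbf P_N[(w\wedge L)\varepsilon]\big|+\big|\mathbf P_N[m-\theta]\big|+L\,\mathbf P_N|r|+M\|\delta\|_1+4M\tau_L. \tag{2.3}$$

Given $\mathcal D$, the weights are fixed, and by unconfoundedness the $\varepsilon_i$ are independent and centered with variance at most $M^2$. The first term therefore has second moment at most $L^2M^2/N$. The second has second moment at most $M^2/N$. The third and fourth tend to $0$ in probability by Lemma 2.1 and Assumption 3. Markov's inequality now gives, for every $\eta>0$,

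$$\limsup_N\mathbf P\big[|\hat\theta-\theta|>2\eta\big]\le\frac{4M}{\eta}\limsup_N\mathbf E[\tau_L].$$

Let $L\to\infty$ to get convergence in probability. Since $|\hat\theta-\theta|\le2M$ always, convergence in $L_p$ follows. □

### Bounded Dual Solutions

**Lemma 2.2.** *If $(\lambda_0,\lambda)$ minimizes $G$, then $\tilde w:=T\varphi(s)$ solves Problem 1.1.*

**Proof.** For a treated unit, $\tilde w_i=(f^*)'(s_i)$ means that $s_i$ is a subgradient of $f$ at $\tilde w_i$. In particular $\tilde w_i\ge0$. The smooth part of $G$ has partial derivatives $\mathbf P_N[\tilde w-1]$ and $I_k(\tilde w)$. Minimality in each coordinate gives

$$\mathbf P_N[\tilde w]=1,\qquad |I_k(\tilde w)|\le\delta_k,\qquad \lambda_kI_k(\tilde w)=-\delta_k|\lambda_k| .$$

So $\tilde w$ is feasible, and every feasible $v$ satisfies

$$\frac1N\sum_{T_i=1}\big(f(v_i)-f(\tilde w_i)\big)\ge\mathbf P_N[(v-\tilde w)s]=\sum_k\big(\lambda_kI_k(v)+\delta_k|\lambda_k|\big)\ge0. \qquad\square$$

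**Proof of Theorem 1.1(a).** The function $\varphi$ is non-decreasing, so Lemma 2.2 gives

$$\|w\|_\infty\le\varphi(|\lambda_0|+\|\lambda\|_\infty)=O_{\mathbf P}(1).$$

Since $\mathbf E[\tau_L]\le\mathbf P[\|w\|_\infty>L]$, condition (2.1) holds. □

This completes the proof of Scheffel's theorem.

**Reflection.** Scheffel phrases his proof for a basis with $\|B(x)\|_2\le1$ and applies its consistency at the sample points. Our argument covers that reading too, even if the basis takes negative values. A bounded $\Theta$ bounds $s$, and hence $w$, by Cauchy–Schwarz. For large $L$ the excess then vanishes, so (2.3) needs no bound on $r$. Consistency at the sample points, that is $\mathbf P_N|r|\to0$ in probability, replaces Lemma 2.1. ♠

### The Other Two Cases

**Proof of Theorem 1.1(b).** Let a cell $A$ contain $N_A$ units, $n_A$ of them treated, with total weight $W_A$. For each of the $N_A$ indices $k$ in the cell, $I_k(w)=(W_A-N_A)/(NN_A)$. The constraints involve only the totals $W_A$, so by strict convexity the treated units of a cell have equal weights.

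Define the **subclassification weights** [Coc68] by $v_i:=N_A/n_A$ for treated units in $A$, and $v_i:=0$ for untreated units. If Problem 1.1 has a solution, then

$$\mathbf P_N|w-v|=\frac1N\sum_{A:\,n_A\ge1}|W_A-N_A|\le\|\delta\|_1 . \tag{2.4}$$

Condition on the covariates. Then $n_A$ has mean $\mu_A\ge cN_A$ and variance at most $\mu_A$. Let $L\ge2/c$. If $v_i>L$ for a unit in $A$, then $N_A>L$ and $n_A<\mu_A/2$. By Chebyshev's inequality this has probability at most $4/(cL)$. The $v$-mass of the cell is at most $N_A$, so

$$\mathbf E[\tau_L]\le\mathbf E\big[\|\delta\|_1\wedge1\big]+\frac4{cL}.$$

This gives (2.1). □

**Proof of Theorem 1.1(c).** Let $t>0$ and $L\ge(f^*(t)-f^*(0))/t$. The definition of $f^*$ gives $tx\le f(x)+f^*(t)$ and $0\le f(x)+f^*(0)$. Hence $t(x-L)_+\le f(x)+f^*(0)$, and

$$\tau_L\le\frac1t\Big(\frac1N\sum_{T_i=1}f(w_i)+|f^*(0)|\Big).$$

The bracket is $O_{\mathbf P}(1)$ and $\tau_L\le1$. Letting $t\to\infty$ gives (2.1). □

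> **Takeaways.** Consistency follows from the single inequality (2.3). Optimality serves only to keep the mass of the weights from concentrating on a few units.

## 3 Asymptotic Normality

Write $\|a\|_N:=\mathbf P_N[a^2]^{1/2}$ and $u_i:=T_i/\pi(X_i)$.

**Theorem 3.1.** *Suppose the Assumptions hold, $\|\delta\|_1=o_{\mathbf P}(N^{-1/2})$ and $\|r\|_N=o_{\mathbf P}(N^{-1/4})$. Suppose also one of the following.*

*(a′) Condition (a) holds with $|\lambda_0|+\|\lambda\|_2=O_{\mathbf P}(1)$. The function $\varphi$ is locally Lipschitz, and $1/\pi=\varphi\circ g$ for a bounded $g$ with $\|g-Sg\|_N=O_{\mathbf P}(N^{-1/4})$.*

*(b′) The basis is a partitioning basis with $O(\sqrt N)$ cells of positive probability, and $\|\pi-S\pi\|_N=O_{\mathbf P}(N^{-1/4})$.*

*Then $\sqrt N(\hat\theta-\theta)$ converges in distribution to a centered normal law with variance*

$$\mathbf{Var}[m(X)]+\mathbf E\big[\mathbf{Var}[Y(1)\mid X]/\pi(X)\big].$$

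For the outcome $\mathbf 1\{Y\le t\}$ this is the conclusion of [Sch23, Theorem 3.5]. That theorem also leaves its conditions unstated. Its proof works with $d=1$, a bounded $\Theta$, a Lipschitz $\varphi$, and approximation of $m$ and $g=f'(1/\pi)$ at rate $N^{-1/3}$. The usual setting for this rate has Lipschitz functions, bounded support, and bandwidth or cell length of order $N^{-1/3}$. There the residuals are $O(N^{-1/3})$ in every coordinate, so our rate conditions hold.

The Euclidean bound in (a′) comes from $\Theta$ and is a strong restriction, because $\lambda$ has $N$ coordinates. Case (b′) does without it.

### Plan of Proof

We compare $w$ with $u$ and return to (2.2). Twice we use the following consequence of $\mathbf{Var}[u_i\mid X_i]\le1/c$. If $a$ depends only on the covariates, then

$$\mathbf E\big[\mathbf P_N[(u-1)a]^2\,\big|\,X_1,\dots,X_N\big]\le\frac{\|a\|_N^2}{cN}. \tag{3.1}$$

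### Learning Rate of the Weights

**Lemma 3.1.** *Under the hypotheses of Theorem 3.1 there is a vector $v$, depending only on $\mathcal D$, with*

$$\mathbf P_N|w-v|=o_{\mathbf P}(N^{-1/2})\qquad\text{and}\qquad\|v-u\|_N=O_{\mathbf P}(N^{-1/4}).$$

**Proof.** *Case (a′).* Take $v=w$. Let $\Lambda=O_{\mathbf P}(1)$ be a positive Lipschitz constant of $\varphi$ on an interval containing all $s_i$ and $g(X_i)$. By Lemma 2.2, $w-u=T(\varphi(s)-\varphi(g))$. Since $\varphi$ is monotone,

$$\Lambda^{-1}\|w-u\|_N^2\le\mathbf P_N[(w-u)(s-g)]\le\mathbf P_N[(w-u)(s-Sg)]+\|w-u\|_N\|g-Sg\|_N .$$

The first term on the right equals

$$\sum_k\big(\lambda_0+\lambda_k-g(X_k)\big)I_k(w)-\lambda_0\mathbf P_N[u-1]+\mathbf P_N[(u-1)Sg]-\sum_k\lambda_kI_k(u).$$

Each of these four terms is $O_{\mathbf P}(N^{-1/2})$. For the first use the constraints, and for the next two use (3.1). For the last use Cauchy–Schwarz and $\mathbf E\sum_kI_k(u)^2\le1/(cN)$, which follows from (3.1) and $\sum_kS_{ik}^2\le1$. Solving the quadratic inequality for $\|w-u\|_N$ gives the claim.

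*Case (b′).* Take the subclassification weights. The first claim is (2.4). On a cell $A$ the vector $S\pi$ equals $\mu_A/N_A\ge c$. Therefore

$$\Big\|v-\frac T{S\pi}\Big\|_N^2\le\frac1{c^2N}\sum_{A:\,n_A\ge1}\frac{(n_A-\mu_A)^2}{n_A}.$$

Each summand is at most $2(n_A-\mu_A)^2/\mu_A+\mu_A^2\mathbf 1\{n_A<\mu_A/2\}$. Given the covariates, Chernoff's inequality bounds the probability of $n_A<\mu_A/2$ by $e^{-\mu_A/8}$. So each cell contributes a bounded expectation, and the display is $O_{\mathbf P}(N^{-1/2})$. Finally, $\|T/(S\pi)-u\|_N\le c^{-2}\|\pi-S\pi\|_N$. □

### Asymptotic Normality of the Weighted Mean

**Proof of Theorem 3.1.** Rearranging (2.2) gives

$$
\begin{aligned}
\hat\theta-\theta-\mathbf P_N[u\varepsilon+m-\theta]
={}&\mathbf P_N[(v-u)\varepsilon]+\mathbf P_N[(v-u)r]+\mathbf P_N[(u-1)r]\\
&+\mathbf P_N[(w-v)(\varepsilon+r)]+\sum_km(X_k)I_k(w).
\end{aligned}
$$

Given $\mathcal D$, the first term on the right is centered with variance at most $M^2\|v-u\|_N^2/N$. The second is at most $\|v-u\|_N\|r\|_N$ in absolute value, and (3.1) applies to the third. The last two are bounded by $4M\,\mathbf P_N|w-v|$ and $M\|\delta\|_1$.

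By Lemma 3.1 and the hypotheses, all five are $o_{\mathbf P}(N^{-1/2})$. The variables $u_i\varepsilon_i+m(X_i)-\theta$ are independent, identically distributed and centered, with the stated variance. The central limit theorem finishes the proof. □

## 4 A Kernel Counterexample

For kernels, the bounded parameter space in Scheffel's proof cannot simply be deleted.

**Proposition 4.1.** *There is an example with $d=1$, the negative entropy and a kernel basis in which the Assumptions hold, $Nh_N\to\infty$, $N\|\delta\|_2\to0$ in probability for a data-dependent $\delta$, and a dual solution exists with probability tending to $1$, but $\hat\theta$ is not consistent.*

**Proof.**

*The population.* For $j\ge1$ put

$$N_j:=2^{3^j},\qquad\beta_j:=N_j^{-1/2},\qquad\alpha_j:=4\beta_j/N_j=4\beta_{j+1}.$$

Let $X$ equal each of $\alpha_j$ and $\beta_j$ with probability $1/N_j$, and let $X=0$ with the remaining probability, which exceeds $0.7$. Let $T$ be an independent fair coin, and set $Y(0)=Y(1):=\mathbf 1\{X\in\{\alpha_1,\alpha_2,\dots\}\}$.

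Take $K(x):=\cos(x)\,\mathbf 1\{|x|\le1\}$ and $h_N:=\beta_j$ for $N_{j-1}^2\le N<N_j^2$. Then $Nh_N\ge N_j^{1/6}\to\infty$. Call the atoms of index below $j$ **old**. Each old atom is farther than $h_N$ from every other atom.

By union bounds and the law of large numbers, the following event $\Omega_N$ has probability tending to $1$:

- no unit lies at an atom of index above $j$;
- at least $N/2$ units lie at $0$;
- the atom $0$ and every old atom carry a treated unit.

Call the units at $0$, $\alpha_j$ and $\beta_j$ **central**.

*The bad event.* For $N=N_j$, let $E_j\subset\Omega_N$ be the event that $\alpha_j$ carries exactly one unit, which is treated, and $\beta_j$ carries exactly one unit, which is untreated. Then $\mathbf P[E_j]\to e^{-2}/4$. On $E_j$ set $\delta:=0$. The constraints at an old atom say that its total weight equals its number of units.

For central units put $x_i:=X_i/h_N\in\{0,4/N,1\}$. Write the sum of their vectors $(\cos x_i,\sin x_i)$ as $Q(\cos\gamma,\sin\gamma)$, where $Q>0$ and $\gamma=O(1/N)$. The addition formula gives, for central $i$ and $k$,

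$$S_{ik}=\frac{\cos(x_i-x_k)}{Q\cos(x_i-\gamma)}=\frac{\cos(x_k-\gamma)+\sin(x_k-\gamma)\tan(x_i-\gamma)}{Q}.$$

Both $x_k=0$ and $x_k=1$ occur. So the central constraints are equivalent to exact balance, among the central units, of the two functions $1$ and $\psi(x):=\tan(x-\gamma)+\tan\gamma$. Since $\psi(0)=0$, the unit at $\alpha_j$ must have weight

$$W=1+\frac{\psi(1)}{\psi(4/N)}=\Big(\frac{\tan1}{4}+o(1)\Big)N .$$

Note that $1/3<(\tan 1)/4<1/2$. For large $j$ a positive mass thus remains for the atom $0$, and there are feasible weights that are positive on all treated units. On $E_j$ we get $\hat\theta=\mathbf P_N[Y(1)]+(W-1)/N$. Hence

$$\limsup_N\mathbf P[\hat\theta-\theta>1/3]\ge e^{-2}/4 .$$

*All other samples.* Let $Z$ count the units at $\alpha_j$ or $\beta_j$ whose atom has no treated unit. Then $\mathbf E[Z]\le2\max_{\ell\in\mathbb N}\ell\,2^{-\ell}=1$. Outside the bad events set $\delta_k:=4Z/N^2$. In all cases $N\|\delta\|_2\le4Z/\sqrt N\to0$ in probability.

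On $\Omega_N$, move the mass of these $Z$ units to $0$, and share the mass of each atom equally among its treated units. Central entries of $S$ are at most $2/(N\cos1)\le4/N$. So these weights have imbalances at most $4Z/N^2$ in absolute value and are feasible.

*Dual solutions.* For large $N$ we have found, everywhere on $\Omega_N$, feasible weights that are positive on the treated units. By compactness Problem 1.1 has a solution. A convex program with finite value, affine constraints and a feasible point in the relative interior of its domain has Lagrange multipliers [Roc70, Theorem 28.2]. Taking the difference of the two multipliers of each constraint $|I_k|\le\delta_k$ gives a minimizer of $G$. □

> **Takeaways.** With a kernel basis, exact balance can force a fixed share of the mass onto one unit. Condition (2.1) rules this out. With a partitioning basis, the Assumptions already imply (2.1).

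## Bibliography

[Coc68] W. G. Cochran. The effectiveness of adjustment by subclassification in removing bias in observational studies. *Biometrics*, 24(2):295–313, 1968.

[GKKW02] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression.* Springer, 2002.

[Hai12] J. Hainmueller. Entropy balancing for causal effects: A multivariate reweighting method to produce balanced samples in observational studies. *Political Analysis*, 20(1):25–46, 2012.

[HMZ19] D. A. Hirshberg, A. Maleki, and J. R. Zubizarreta. Minimax linear estimation of the retargeted mean. arXiv:1901.10296, 2019.

[Kal16] N. Kallus. Generalized optimal matching methods for causal inference. arXiv:1612.08321, 2016.

[KPJLK23] I. Kong, Y. Park, J. Jung, K. Lee, and Y. Kim. Covariate balancing using the integral probability metric for causal inference. *International Conference on Machine Learning*, 2023. arXiv:2305.13715.

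[Roc70] R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

[Sch23] I. Scheffel. *Solving missing survival times with entropy balancing weights.* Manuscript, Universität Stuttgart, February 16, 2023.

[Sto77] C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5(4):595–620, 1977.

[WZ19] Y. Wang and J. R. Zubizarreta. Minimal dispersion approximately balancing weights: Asymptotic properties and practical considerations. *Biometrika*, asz050, 2019. arXiv:1705.00998.
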